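\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{mdframed}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spec}{\operatorname{sp}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Zo}{\mathcal Z}
\newcommand{\Gap}{\mathcal G}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{How Many Multiplets Does a Random Distance Matrix Resolve?\\
A Sharp Gap-Closing Transition on Spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The leading eigenvalues of the geodesic distance matrix of $N$ uniform random
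points on $S^{d-1}$ form multiplets, whose integer sizes are the basis of the
I-BBS method for inferring a latent sphere. Bogomolny, Bohigas and Schmit
predicted that multiplets exist only among the first $\sqrt N$ eigenvalues. We
prove that for every fixed $d\ge3$ they persist to rank of order $N^{(d-1)/d}$,
and that the gaps between them close at the sharp degree
$\ell_*=(2d^2(d-2)!\,N/\pi^2)^{1/d}$. For all degrees up to $N^{1/d+o(1)}$ we
give a parameter-free formula for each gap as a fraction of its continuum value.
At the critical scale the line shape is the law of free unitary Brownian motion.
The results extend to weak ambient noise of residual-sphere type, with amplitude
$\varepsilon=O(N^{-1/d})$ and a residual dimension that is large compared with
$N\varepsilon^2+\log^2N$ and at most polynomial in $N$. In this regime noise
increases the number of resolved multiplets.
\end{abstract}

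\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}
\label{sec:intro}

Spectral methods infer the geometry behind a data set from the eigenvalues of a
matrix of pairwise comparisons. When the geometry is symmetric, the eigenvalues
come in nearly degenerate groups whose sizes are fixed by representation theory.
A finite sample broadens these groups until they overlap. The number that remain
distinct is the number of exact integers that can be read from the spectrum.

Bogomolny, Bohigas and Schmit (BBS) \cite{BBS1,BBS2} described these
\emph{multiplets} for the geodesic distance matrix on $S^{d-1}$. There is one for
each odd degree $\ell$, and its size $h_\ell$ is the dimension of the space of
spherical harmonics of that degree. Halperin's I-BBS method \cite{IBBS} turns
them into an inference tool for noisy data. It justifies the readout by the Weyl
and Davis--Kahan bounds, and reports that multiplets survive well past the point
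where those bounds apply. For the extent of the multiplet structure it relies on
the conclusion of \cite[Sec.~4.3]{BBS1} that only the first $\sqrt N$ eigenvalues
are organised in this way.

This paper determines where the multiplets merge. The $\sqrt N$ prediction fails
for every $d\ge3$. Let $a_\ell$ be the magnitude of the degree-$\ell$ eigenvalue
of the continuum operator. The control parameter is
\begin{equation}
\chi_\ell=\frac{\pi^2h_\ell}{N}\Bigl(\frac{a_\ell}{a_\ell-a_{\ell+2}}\Bigr)^2 .
\label{eq:chi}
\end{equation}
For uniform sampling, fixed $d\ge3$, $N\to\infty$ and degrees up to
$N^{1/d+o(1)}$, we prove the following.
\begin{enumerate}
\item \emph{A gap law.} The gap after the $\ell$-th multiplet, divided by its
continuum value, is $\Gap(\chi_\ell)+o(1)$, where
\begin{equation}
\Gap(\chi)=\frac2\pi\Bigl(\arccos\sqrt\chi-\sqrt{\chi(1-\chi)}\Bigr)
\quad(\chi\le1),\qquad \Gap(\chi)=0\quad(\chi\ge1).
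\label{eq:gapfunction}
\end{equation}
An open gap sits at exactly the rank predicted by representation theory, and
there are no other gaps on this scale.
\item \emph{A sharp threshold.} Without noise the gaps close at
\begin{equation}
\ell_*=\Bigl(\frac{2d^2(d-2)!}{\pi^2}\,N\Bigr)^{1/d},
\label{eq:lstar}
\end{equation}
that is, at rank $(1+o(1))\,\ell_*^{d-1}/(d-1)!$. On $S^2$ this rank is about
$0.746\,N^{2/3}$.
\item \emph{A line shape.} When $\chi_\ell\to\chi\in(0,\infty)$, the local
eigenvalue density is a periodic copy of the law of free unitary Brownian motion
at time $4\chi$.
\item \emph{A gain from noise.} The same laws hold for the Residual Sphere
Mixture (RSM) of \cite{IBBS} in the weak-noise regime \eqref{eq:regime} below.
The threshold then increases strictly, and without bound, with
$\lim\varepsilon N^{1/d}$.
\end{enumerate}

The exponent has a simple origin. The BBS criterion rests on a first-order
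estimate, of size $h_\ell/\sqrt N$, for the splitting of a multiplet. An isolated
multiplet instead broadens like a Wigner matrix, to a relative width of order
$\sqrt{h_\ell/N}$. This meets the relative spacing $1/\ell$ when
$\ell^d\asymp N$. The constant is harder to find, because at that point
neighbouring multiplets interact at leading order.

\paragraph{Outline.}
Section~\ref{sec:tower} sets up the model, and Section~\ref{sec:results} states
the results. Section~\ref{sec:reduction} reduces the problem to a weighted sum of
rank-one matrices. Section~\ref{sec:open} shows that subcritical gaps contain no
eigenvalue. Section~\ref{sec:closed} finds the local density and completes the
proofs. Section~\ref{sec:discussion} discusses the limits of the results, and
Section~\ref{sec:summary} summarises them. Appendices~\ref{app:tower}--\ref{app:sce}
prove the supporting estimates.

\subsection{Related work}

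Convergence of the eigenvalues of a kernel matrix to those of the integral
operator is due to Koltchinskii and Gin\'e \cite{KG}. Relative perturbation
theory reaches much deeper into the spectrum; see Jirak and Wahl \cite{JW}, Wahl
\cite{Wahl} and, for kernel matrices, Stankewitz and Wahl \cite{SW}. From
\cite{Wahl} we take the idea of weighting the perturbation on both sides by the
square root of a resolvent. With the matrix Bernstein inequality, a condition of
that type already keeps the gaps open up to degree $N^{1/d}$ divided by a power
of $\log N$. It requires the weighted perturbation to be small, so it cannot
reach the threshold or show that a gap closes.

For sample covariance matrices built from independent entries in proportional
dimension, Silverstein and Choi \cite{SC} characterised the gaps of the limiting
law, and Bai and Silverstein \cite{BS} proved exact separation. Spherical
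harmonics are far from that setting, since all features of a sample point are
functions of $d-1$ random numbers. The replacement of these features by Gaussian
ones is used in \cite[App.~C]{IBBS} as an approximation.
Propositions~\ref{prop:sep} and~\ref{prop:sce} justify it in our range of degrees,
at the resolution of a single multiplet. The deterministic equivalents known for
kernel ridge regression \cite{MS} concern spectral parameters on the negative
axis, outside the spectrum.

Our main external tool is the sharp matrix concentration theory of Bandeira,
Boedihardjo and van Handel \cite{BBvH} and of Brailovskaya and van Handel
\cite{BvH}. Its covariance parameter is not small in our problem, but it becomes
small once the long-wavelength density fluctuations are split off. The Fock-space
factorisation in Section~\ref{sec:open} is an indefinite version of a device used
by Lehner \cite{Lehner}. The control of a Green function through a fourth-moment
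bound is in the spirit of the work of Black, Drogin and Hern\'andez on the
Anderson model \cite{BDH}.

The limiting equation is known in other settings. It is Ando's self-consistent
Born equation for overlapping Landau levels \cite{Ando}, and its gap closing is
the Durhuus--Olesen transition \cite{DO}. Biane \cite{Biane} analysed the
corresponding law rigorously. What is proved here is that it governs random
distance matrices.

\section{The multiplet tower in a nutshell}
\label{sec:tower}

Fix $d\ge3$. Let $x_1,\dots,x_N$ be uniform on $S^{d-1}$ and $y_1,\dots,y_N$
uniform on $S^{p-1}$, all independent. In the notation of \cite{IBBS}, $p=D-d$.
The RSM distance matrix is
\[
M_{ij}=\arccos\bigl((1-\varepsilon^2)\,x_i\cdot x_j+\varepsilon^2\,y_i\cdot y_j\bigr).
\]
For $\varepsilon=0$ it is the BBS matrix, and the $y_i$ are dropped. We write
$\lambda_1\ge\dots\ge\lambda_N$ for the eigenvalues of $-M/N$. The Perron
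eigenvalue corresponds to $\lambda_N$, so our ranks start at the first non-Perron
eigenvalue.

Let $h(r,n)$ be the dimension of the degree-$r$ harmonics on $S^{n-1}$, and let
$\Zo^{(n)}_r$ be the zonal polynomial with $\Zo^{(n)}_r(1)=1$. We have
$-\arccos=\arcsin-\pi/2$, and
\[
k(u,v):=\arcsin\bigl((1-\varepsilon^2)u+\varepsilon^2v\bigr)
=\sum_{r,s\ge0}h_{rs}\,a_{rs}\,\Zo^{(d)}_r(u)\,\Zo^{(p)}_s(v),
\qquad h_{rs}=h(r,d)\,h(s,p).
\]
The Taylor series of $\arcsin$ is odd with nonnegative coefficients. Hence
$a_{rs}\ge0$, with equality when $r+s$ is even, and the expansion converges
uniformly. The sectors with $s=0$ form the \emph{tower}, and those with $s\ge1$
are \emph{residual}. For odd $\ell$ put
\[
a_\ell=a_{\ell0},\quad
h_\ell=h(\ell,d)\sim\frac{2\ell^{d-2}}{(d-2)!},\quad
g_\ell=a_\ell-a_{\ell+2},\quad
w_\ell=\frac{a_\ell+a_{\ell+2}}2,
\]
\[
K_\ell=h_1+h_3+\dots+h_\ell=\binom{\ell+d-1}{d-1},\qquad K_{-1}=0 .
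\]

We study degrees up to $L$. The parameters $L,\varepsilon,p$ depend on $N$, and
throughout the paper we assume
\begin{equation}
\begin{gathered}
N^{1/d}\le L\le N^{1/d+o(1)},\qquad\text{and either }\varepsilon=0\text{ or}\\
\varepsilon L=O(1),\qquad \varepsilon^2L^d=o(p),\qquad \log^2N\le p\le N^{O(1)}.
\end{gathered}
\label{eq:regime}
\end{equation}
Multiplying $L$ by a constant greater than one preserves \eqref{eq:regime}.
Constants $c,C$ may depend on $d$ and on the constants implicit there.

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with
probability $O(N^{-n})$ for every $n$. We write $X\prec Y$ if
$|X|\le N^\epsilon Y$ w.o.p.\ for every $\epsilon>0$. For deterministic
quantities this means $|X|\le N^{o(1)}Y$. A statement that holds w.o.p.\ along
every sequence of parameters holds simultaneously for polynomially many parameter
values, by a union bound with the worst value for each $N$.

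The effect of the noise on the tower is described by
\[
I_d(t)=\int_0^\infty x^{d/2-1}e^{-x-t^2/(4x)}\,\dd x,\qquad
\gamma_d(t)=\frac{2I_{d+2}(t)}{I_d(t)}=\frac{t\,\mathsf K_{d/2+1}(t)}{\mathsf K_{d/2}(t)},
\]
where $\mathsf K$ is the modified Bessel function. We have $\gamma_d(0)=d$, and
for example $\gamma_3(t)=(t^2+3t+3)/(t+1)$.

\begin{lemma}\label{lem:tower}
Assume \eqref{eq:regime}, and let $\ell=O(L)$ be odd.
\begin{enumerate}
\item[(i)] The whole sequence $a_1,a_3,\dots$ is strictly decreasing, with
$a_\ell\asymp\ell^{-d}$ and $g_\ell\asymp\ell^{-d-1}$. If $\ell\to\infty$, then
\[
a_\ell\sim\frac{2^{d-1}\Gamma(d/2)}{\pi\,\ell^d}\,I_d(\sqrt2\,\varepsilon\ell),
\qquad
\frac{g_\ell}{a_\ell}\sim\frac2\ell\,\gamma_d(\sqrt2\,\varepsilon\ell).
\]
\item[(ii)] The residual levels satisfy $\sup_{r\ge0,\,s\ge1}a_{rs}=o(L^{-d})$.
\item[(iii)] The sum of $h_{rs}a_{rs}$ over all sectors other than the tower
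levels $j\le3\ell$ is $O(1/\ell)$.
\item[(iv)] The function $\gamma_d$ is strictly increasing, and $\gamma_d(t)/t$
is decreasing and greater than one.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:tower}. In particular $\chi_\ell\asymp\ell^d/N$.

\section{The gap law and the resolution threshold}
\label{sec:results}

\subsection{Gaps and multiplicities}

\begin{theorem}[Gap law]\label{thm:gap}
Let $d\ge3$, assume \eqref{eq:regime}, and fix $\delta>0$. With overwhelming
probability, for all odd $\ell\le L$,
\begin{align*}
\Bigl|\frac{\lambda_{K_\ell}-\lambda_{K_\ell+1}}{g_\ell}-\Gap(\chi_\ell)\Bigr|&\le\delta,\\
\lambda_K-\lambda_{K+1}&\le\delta g_\ell &&(K_{\ell-2}<K<K_\ell),\\
|\lambda_K-a_\ell|&\le\delta a_\ell &&(K_{\ell-2}<K\le K_\ell).
\end{align*}
\end{theorem}

\subsection{The line shape}

Let $\mu_t$ be the law on the unit circle of free unitary Brownian motion at time
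$t>0$. We use two facts from Biane \cite{Biane}. First, the transform
$\mathcal H_t(z)=\int\frac{u+z}{u-z}\,\dd\mu_t(u)$ satisfies
\begin{equation}
\frac{\mathcal H_t(z)-1}{\mathcal H_t(z)+1}\,e^{t\mathcal H_t(z)/2}=z,\qquad|z|<1.
\label{eq:biane}
\end{equation}
Second, the support of $\mu_t$ is the arc
$|\arg u|\le\frac12\sqrt{t(4-t)}+\arccos(1-t/2)$ for $t<4$, and the whole circle
for $t\ge4$.

Let $\nu_\chi$ be the $1$-periodic measure on $\R$ whose restriction to one
period is mapped to $\mu_{4\chi}$ by $x\mapsto-e^{2\pi ix}$. The second fact
becomes
\begin{equation}
\operatorname{supp}\nu_\chi=\mathbb Z+\bigl[\tfrac12\Gap(\chi),\,1-\tfrac12\Gap(\chi)\bigr].
\label{eq:support}
\end{equation}

\begin{theorem}[Line shape]\label{thm:shape}
Let $d\ge3$ and assume \eqref{eq:regime}. Let $\ell\le L$ be odd, with
$\chi_\ell\to\chi\in(0,\infty)$, and put
\[
z_\ell=w_\ell\Bigl(1+\frac1N\sum_{r,s}\frac{h_{rs}a_{rs}}{w_\ell-a_{rs}}\Bigr).
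\]
For every continuous $f$ of compact support and every $\delta>0$, w.o.p.
\[
\Bigl|\frac1{h_\ell}\sum_Kf\Bigl(\frac{\lambda_K-z_\ell}{g_\ell}\Bigr)-\int f\,\dd\nu_\chi\Bigr|\le\delta .
\]
If $\varepsilon=0$, then $(z_\ell-w_\ell)/g_\ell\to\frac\chi\pi\cot\frac\pi d$.
\end{theorem}

\subsection{Algorithm 1: reading the resolved multiplets}

The relative spacing of the multiplets decays with the rank, so a detector with
a fixed log-gap threshold finds only boundedly many of them. The threshold must
be scaled with the rank.

\begin{mdframed}
\noindent\textbf{Algorithm 1: rank-adapted multiplet readout.}

\noindent\textit{Input:} the matrix $M$, a threshold $\tau_0>0$ and a cutoff
constant $C_0$.
\begin{enumerate}
\item Let $\hat d$ be the first rank $K$ with $\lambda_K>2\lambda_{K+1}$. This is
the dimension readout of \cite{IBBS}.
\item Mark each rank $K\le C_0N^{(\hat d-1)/\hat d}$ for which
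$K^{1/(\hat d-1)}\log(\lambda_K/\lambda_{K+1})>\tau_0$.
\item Return the lengths of the blocks that end at the marked ranks.
\end{enumerate}
\end{mdframed}

\begin{corollary}[Resolution threshold]\label{cor:threshold}
Let $d\ge3$ and $\varepsilon N^{1/d}\to\varepsilon_0\in[0,\infty)$. Unless
$\varepsilon=0$, assume $N\varepsilon^2=o(p)$ and $\log^2N\le p\le N^{O(1)}$. The
equation
\[
x^d=\frac{2(d-2)!}{\pi^2}\,\gamma_d(\sqrt2\,\varepsilon_0x)^2
\]
has a unique positive root $x_*$. Put $\ell_*=x_*N^{1/d}$, which is
\eqref{eq:lstar} when $\varepsilon_0=0$.
\begin{enumerate}
\item[(a)] For all fixed $\tau_0$ and $C_0$, w.o.p.\ $\hat d=d$ and every marked
rank equals $K_\ell$ for some odd $\ell<\ell_*$.
\item[(b)] Fix $\delta>0$. If $C_0$ is large enough and $\tau_0$ is small enough,
then w.o.p.\ $K_\ell$ is marked for every odd $\ell\le(1-\delta)\ell_*$.
\item[(c)] The root $x_*$ is a strictly increasing, unbounded function of
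$\varepsilon_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Condition \eqref{eq:regime} holds with $L=CN^{1/d}$ for any $C\ge1$. By
Lemma~\ref{lem:tower}(i), uniformly for $\ell=xN^{1/d}\le L$,
\[
\chi_\ell=\frac{\pi^2x^d}{2(d-2)!\,\gamma_d(\sqrt2\,\varepsilon_0x)^2}+o(1).
\]
By Lemma~\ref{lem:tower}(iv), the main term increases strictly from $0$ to
$\infty$ in $x$, and decreases strictly to $0$ in $\varepsilon_0$. This gives the
uniqueness of $x_*$ and part (c).

Since $a_1/a_3\to(d+1)^2$ by \eqref{eq:a0} below, Theorem~\ref{thm:gap} gives
$\hat d=d$. For $K_{\ell-2}<K\le K_\ell$ we have $K^{1/(d-1)}\asymp\ell$ and
$\lambda_K\asymp\lambda_{K+1}\asymp a_\ell$. The statistic in step 2 is therefore
comparable to $(\lambda_K-\lambda_{K+1})/g_\ell$. Parts (a) and (b) follow from
Theorem~\ref{thm:gap}, because $\Gap$ is continuous and is positive exactly on
$[0,1)$.
\end{proof}

\section{Reduction to a weighted sample covariance}
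\label{sec:reduction}

\subsection{The finite model}

Let $\Omega=S^{d-1}\times S^{p-1}$ with its uniform probability measure, and put
$\xi_i=(x_i,y_i)$. Retain the sectors with $a_{rs}>0$, $r\le N^3$ and
$s\le\log^2N$. Retain also the constant (Perron) mode, with level $-\pi/2$. Let
$\phi:\Omega\to\R^P$ list orthonormal harmonics for these sectors, and let $A$ be
the diagonal matrix of their levels. Then $\log P\le C\log^3N$. With
$\phi_i=\phi(\xi_i)$, put
\[
\widetilde M=\frac1N\bigl(\phi_i^\top A\phi_j\bigr)_{i,j},\qquad
S=\frac1N\sum_i\phi_i\phi_i^\top,\qquad R(w)=A(w-A)^{-1},
\]
\[
\Sigma(w)=\frac1N\tr R(w),\qquad\psi(w)=w\bigl(1+\Sigma(w)\bigr),\qquad
Q(w)=\frac1N\tr R(w)^2 .
\]
The identity $wa/(w-a)=a+a^2/(w-a)$ gives
\begin{equation}
\frac{\psi(w)-\psi(w')}{w-w'}=1-\frac1N\tr R(w)R(w'),\qquad\psi'=1-Q.
\label{eq:diffquot}
\end{equation}

\begin{lemma}\label{lem:trunc}
There is a deterministic $\varsigma\in[0,C\varepsilon/N]$ such that
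$\|{-M/N}-\widetilde M-\varsigma I\|\le CN^{-3}$ w.o.p. If $\chi_\ell=O(1)$, then
$z_\ell=\psi(w_\ell)+\varsigma+o(g_\ell)$.
\end{lemma}

The proof is in Appendix~\ref{app:tower}. We have $N^{-3}=o(g_\ell)$ and
$\varsigma=o(a_\ell)$ for $\ell=O(L)$. It therefore suffices to prove the
theorems for $\widetilde M$, with $\psi(w_\ell)$ in place of $z_\ell$. From now
on $\lambda_K$ denotes the eigenvalues of $\widetilde M$.

Let $\Phi$ have rows $\phi_i^\top/\sqrt N$, and let $n_-$ count negative
eigenvalues. Comparing the two Schur complements of
$\bigl(\begin{smallmatrix}zA^{-1}&\Phi^\top\\ \Phi&I\end{smallmatrix}\bigr)$ gives
\begin{equation}
\#\{K:\lambda_K>z\}=n_-(zA^{-1}-S)-n_-(A),\qquad z>0 .
\label{eq:inertia}
\end{equation}
Call a diagonal matrix \emph{block-scalar} if it is constant on each sector. For
such a matrix $E$, the addition theorem gives $\phi(\xi)^\top E\phi(\xi)=\tr E$
for every $\xi$.

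\subsection{The weight}

Fix an odd $\ell=O(L)$ and define
\[
B=|R(w_\ell)|^{1/2},\qquad U(\xi)=B\phi(\xi),\qquad X=B(S-I)B,\qquad
\tau=\frac{\tr B^2}N=\frac{|U(\xi)|^2}N .
\]
Call the tower levels $j\le3\ell$ \emph{main} and all other modes \emph{far}. On
a level $a$ the entry of $B^2$ is $b=|a|/|w_\ell-a|$.

By Lemma~\ref{lem:tower}(i), a main level satisfies
$|\log(a_j/w_\ell)|\ge c(1+|j-\ell|)/\ell$. By parts (i) and (ii), a positive far
level satisfies $a\le(1-c)w_\ell$, so that $b\le Ca/w_\ell$. The Perron mode has
$b\le1$. Using part (iii) for the trace, we obtain
\begin{equation}
b_j\le\frac{C\ell}{1+|j-\ell|}\ \ (j\le3\ell),\qquad
\|B^2_{\rm far}\|\le C,\qquad\tr B^2_{\rm far}\le C\ell^{d-1}.
\label{eq:weights}
\end{equation}
In particular $\tr B^2\le C\ell^{d-1}\log(2\ell)$, and so
\begin{equation}
\|B^2\|\le C\ell,\qquad\tau\prec N^{-1/d},\qquad\tau\ell\prec1 .
\label{eq:tau}
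\end{equation}

\subsection{The scaling limit}

\begin{lemma}\label{lem:scaling}
Suppose $\ell\to\infty$ and $\chi_\ell\to\chi\in[0,\infty)$. Locally uniformly in
$\omega\in\C\setminus(\mathbb Z+\frac12)$,
\[
Q(w_\ell+\omega g_\ell)\to\frac{\chi}{\cos^2\pi\omega},\qquad
\frac{\psi(w_\ell+\omega g_\ell)-\psi(w_\ell)}{g_\ell}\to
\Psi(\omega):=\omega-\frac\chi\pi\tan\pi\omega .
\]
\end{lemma}

\begin{proof}
For a fixed integer $n$, Lemma~\ref{lem:tower}(i) gives
$a_{\ell-2n}=w_\ell+(n+\frac12+o(1))g_\ell$. This level therefore contributes
$\chi\pi^{-2}(\omega-n-\frac12)^{-2}+o(1)$ to $Q$. On the compact sets in
question $|R(w)|\le CB^2$. By \eqref{eq:weights}, all levels other than those
with $|n|\le n_0$ together contribute $O(\chi_\ell(1/n_0+1/\ell))$. The first
limit follows from $\sum_n(\omega-n-\frac12)^{-2}=\pi^2/\cos^2\pi\omega$. For the
second, integrate $\psi'=1-Q$ along a path that avoids the poles.
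\end{proof}

\section{Open gaps: exact separation of the multiplets}
\label{sec:open}

Expand the matrix-valued function $F=UU^\top$ in a real orthonormal basis of
harmonics on $\Omega$. This gives a finite sum
$F(\xi)=\sum_\alpha F_\alpha Y_\alpha(\xi)$. Let $l_\alpha$ be creation operators
on a full Fock space. They satisfy $l_\alpha^*l_\beta=\delta_{\alpha\beta}$, and
the $l_\alpha+l_\alpha^*$ are free standard semicircular variables. Put
\[
\mathcal C=N^{-1/2}\sum_\alpha F_\alpha\otimes l_\alpha ,
\]
and identify a matrix $E$ with $E\otimes1$. If $E$ is block-scalar, then
\begin{equation}
\mathcal C^*E\,\mathcal C=\frac1N\int FEF\,\dd\xi=\frac{\tr(EB^2)}N\,B^2 .
\label{eq:cov}
\end{equation}

\begin{lemma}\label{lem:free}
There is $c>0$ with the following properties for large $N$.
\begin{enumerate}
\item[(i)] $\int|f^\top U(\xi)|^4\,\dd\xi\le N^{1-c}|f|^4$ for every $f\in\C^P$.
\item[(ii)] For every deterministic real symmetric $H$ and every $t\in[0,1]$,
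w.o.p.
\[
\spec(H-tX)\subseteq\spec\bigl(H-t(\mathcal C+\mathcal C^*)\bigr)+[-N^{-c},N^{-c}].
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:free}.

\begin{proposition}[Exact separation]\label{prop:sep}
Fix $\delta>0$. Suppose that $a_{\ell+2}+\delta g_\ell\le w\le a_\ell-\delta g_\ell$
and $Q(w)\le1-\delta$. Then w.o.p.\ exactly $K_\ell$ eigenvalues exceed $\psi(w)$.
\end{proposition}

\begin{proof}
Write $\Sigma=\Sigma(w)$, $Q=Q(w)$ and $J=B^{-2}R(w)$. The entries of $J$ have
modulus $|w_\ell-a|/|w-a|$. Hence $\|J^{\pm1}\|\le C_\delta$ and
$|\Sigma|\le C_\delta\tau$. Consider the path
\[
H_t=J^{-1}+t^2\Sigma B^2-tX,\qquad0\le t\le1 .
\]
By \eqref{eq:cov}, $\mathcal C^*J\mathcal C=\Sigma B^2$. The free counterpart of
$H_t$ therefore factorises:
\begin{equation}
J^{-1}+t^2\Sigma B^2-t(\mathcal C+\mathcal C^*)
=(1-tJ\mathcal C)^*\,J^{-1}\,(1-tJ\mathcal C).
\label{eq:factor}
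\end{equation}
Since $\tr(J^2B^4)=NQ$, iterating \eqref{eq:cov} gives, for $n\ge1$,
\[
\|(J\mathcal C)^n\|^2=Q^{n-1}\,\frac{\tr(J^2B^2)}N\,\|B^2\|
\le C_\delta\,\tau\ell\,(1-\delta)^{n-1}.
\]
The Neumann series and \eqref{eq:tau} show that the operator \eqref{eq:factor} is
invertible, with an inverse of norm $N^{o(1)}$ uniformly in $t$.

Apply Lemma~\ref{lem:free}(ii) on a grid of values of $t$ with mesh $N^{-3}$. The
path is Lipschitz with constant at most $N$, because $\|X\|\le N\tau$. So for
every $\epsilon>0$, w.o.p.\ no $H_t$ has spectrum in
$[-N^{-\epsilon},N^{-\epsilon}]$. It follows that $n_-(H_1)=n_-(J)=K_\ell+1$,
where the extra one comes from the Perron mode. Finally,
\[
B\bigl(\psi(w)A^{-1}-S\bigr)B=H_1+\Sigma J^{-1},\qquad
\|\Sigma J^{-1}\|\prec N^{-1/d}.
\]
This matrix has the same inertia as $H_1$, and \eqref{eq:inertia} concludes the
proof.
\end{proof}

\section{Closing gaps: the local eigenvalue density}
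\label{sec:closed}

\subsection{The self-consistent equation}
\label{sec:sce}

In Sections~\ref{sec:sce} and~\ref{sec:density} and in Appendix~\ref{app:sce} we
assume $\chi_\ell\to\chi\in(0,\infty]$, so that $\ell=N^{1/d+o(1)}$. There we
also delete the Perron mode, so that $A>0$. By interlacing, this changes each
count $\#\{\lambda_K>z\}$ by at most one. Near $w_\ell$ it changes $\psi$ by
$O(w_\ell/N)=o(g_\ell)$. Neither change affects the limits below.

\begin{proposition}\label{prop:sce}
Under these assumptions the following hold.
\begin{enumerate}
\item[(i)] W.o.p., $|\lambda_K/w_\ell-1|\le2\tau\log^6N$ for
$K_{\ell-4}<K\le K_{\ell+4}$.
\item[(ii)] Fix $\eta>0$. Let $z$ be deterministic, with $|z-w_\ell|\prec g_\ell$
and $\im z\ge\eta g_\ell$. There is a deterministic $w$ with
$|w-w_\ell|\prec g_\ell$ and $\im w\ge\im z$ such that
\begin{equation}
z=\psi(w)+O(N^{-c}g_\ell)
\label{eq:sce}
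\end{equation}
and, w.o.p.,
\begin{equation}
\frac1N\sum_K\frac{\lambda_K}{z-\lambda_K}=\Sigma(w)+O(N^{-c}/\ell).
\label{eq:stieltjes}
\end{equation}
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:sce}. Take imaginary parts in \eqref{eq:sce}
and use \eqref{eq:diffquot} with $w'=\bar w$. For large $N$ this gives
\begin{equation}
\frac1N\tr|R(w)|^2<1 .
\label{eq:ward}
\end{equation}

\subsection{The limiting density}
\label{sec:density}

Let $z_0$ be a real centre with $|z_0-w_\ell|\prec g_\ell$, and put
\[
t_K=\frac{\lambda_K-z_0}{g_\ell},\qquad
\nu^{N}=\frac1{h_\ell}\sum_K\frac{\lambda_K}{a_\ell}\,\delta_{t_K}.
\]
For bounded $t_K$ the weight $\lambda_K/a_\ell$ tends to one. Fix $\zeta$ in the
upper half-plane, and apply Proposition~\ref{prop:sce}(ii) to
$z=z_0+\zeta g_\ell$. Write $w=w_\ell+\omega_Ng_\ell$, so that $|\omega_N|\prec1$
and $\im\omega_N\ge\im\zeta$. By \eqref{eq:stieltjes}, w.o.p.
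\begin{equation}
\int\frac{\im\zeta}{|\zeta-t|^2}\,\dd\nu^N(t)
=-\frac{Ng_\ell}{h_\ell a_\ell}\im\Sigma(w)+o(1),
\qquad
\frac{Ng_\ell}{h_\ell a_\ell}=\frac{\pi^2a_\ell}{\chi_\ell g_\ell}.
\label{eq:poisson}
\end{equation}
By uniqueness in the Herglotz representation, convergence of these Poisson
integrals on a countable dense set of $\zeta$ implies vague convergence. For a
given test function and tolerance, finitely many $\zeta$ therefore suffice. It
remains to find the limit of the right side.

\paragraph{Finite $\chi$: proof of Theorem~\ref{thm:shape}.}
Take $z_0=\psi(w_\ell)$. This is allowed, because
$|z_0-w_\ell|\le\tau w_\ell\prec g_\ell$. By \eqref{eq:diffquot} and
\eqref{eq:sce},
\[
\zeta+o(1)=\omega_N\Bigl(1-\frac1N\tr R(w)R(w_\ell)\Bigr).
\]
Suppose that $|\omega_N|\to\infty$ along a subsequence. The levels with
$|j-\ell|\le n_0$ then contribute $o(1)$ to $N^{-1}\tr R(w)R(w_\ell)$. By
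Cauchy--Schwarz, \eqref{eq:ward} and \eqref{eq:weights}, the other levels
contribute at most $Cn_0^{-1/2}+o(1)$. So the bracket tends to one, which is a
contradiction. Thus $\omega_N$ is bounded. By Lemma~\ref{lem:scaling}, every
limit point lies in the upper half-plane and solves $\Psi(\omega)=\zeta$.

There is at most one such solution. Indeed
$\Psi(\omega)=\omega+\chi\pi^{-2}\sum_n(\omega-n)^{-1}$, summed symmetrically
over $n\in\mathbb Z+\frac12$. Taking imaginary parts shows that any solution has
$\chi\pi^{-2}\sum_n|\omega-n|^{-2}<1$. Two distinct solutions would satisfy
$\chi\pi^{-2}\sum_n(\omega-n)^{-1}(\omega'-n)^{-1}=1$, contrary to
Cauchy--Schwarz.

To identify the solution, put $\mathcal H=\mathcal H_{4\chi}(-e^{2\pi i\zeta})$
and $\omega=\zeta+i\chi\mathcal H/\pi$. Then $\im\omega>0$. By \eqref{eq:biane},
$e^{2\pi i\omega}=(1-\mathcal H)/(1+\mathcal H)$. Hence
$\tan\pi\omega=i\mathcal H$ and $\Psi(\omega)=\zeta$.

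By \eqref{eq:sce}, $\Sigma(w)=(z-w)/w+O(N^{-c}/\ell)$. Also $|z-w|\prec g_\ell$
and $|a_\ell/w-1|\prec1/\ell$. The right side of \eqref{eq:poisson} therefore
tends to
\[
\frac{\pi^2}\chi\im(\omega-\zeta)=\pi\re\mathcal H
=\int\frac{\im\zeta}{|\zeta-t|^2}\,\dd\nu_\chi(t).
\]
The last equality is the periodisation of the Poisson kernel. This proves
Theorem~\ref{thm:shape}, apart from the value of the noiseless shift, which is
computed in Appendix~\ref{app:shift}. \qed

\paragraph{Infinite $\chi$.}
We show that $\nu^N$ tends to Lebesgue measure for every allowed centre $z_0$.
Put $y=\im\omega_N$ and $W=(1+|\omega_N|)\log N$, so that $W\prec1$. By
Lemma~\ref{lem:tower}(i), the tower levels with $|j-\ell|\le W$ have spacing
$(1+o(1))g_\ell$, and they satisfy $h_j\sim h_\ell$ and $a_j\sim a_\ell$. One of
them lies within $g_\ell$ of $\re w$. Its term in \eqref{eq:ward} gives
$\chi_\ell\le C(1+y^2)$, so $y\to\infty$.

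The main term of \eqref{eq:poisson} equals
\[
\frac{y\,g_\ell^2}{h_\ell a_\ell}\,\tr\frac{A}{|w-A|^2}.
\]
The levels with $|j-\ell|\le W$ form a Riemann sum for
$\int y\,(t^2+y^2)^{-1}\dd t=\pi$. It converges because $y\to\infty$ and
$W/|\omega_N|\to\infty$. Every other level has $|w-a|\ge|w_\ell-a|/2$ and
$a/|w_\ell-a|^2\le b(1+b)/w_\ell$. By \eqref{eq:weights}, these levels contribute
at most $Cy\,(1/W+\ell^{-1}\log\ell)=o(1)$. The limit of \eqref{eq:poisson} is
thus $\pi$, which is the Poisson integral of Lebesgue measure.

\subsection{Proof of the gap law}

We now restore the Perron mode. It suffices to treat one sequence
$\ell=\ell_N\le L$. Passing to subsequences, we may assume that
$\chi_\ell\to\chi\in[0,\infty]$, and that $\ell$ is constant or tends to infinity.

\paragraph{Constant $\ell$.}
The matrix $T=|A|^{1/2}S|A|^{1/2}$ is an average of independent matrices of
Hilbert--Schmidt norm $\tr|A|\le\pi$. The bounded differences inequality gives
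$\|T-|A|\|\prec N^{-1/2}$. The nonzero eigenvalues of $\widetilde M$ are those of
$T^{1/2}\operatorname{sgn}(A)T^{1/2}$, whose distance from $A$ is
$\prec N^{-1/4}$. All three claims follow from Weyl's inequality, since $\chi=0$
and $\Gap(0)=1$.

\paragraph{The case $\ell\to\infty$, $\chi<1$.}
Use the centre $z_0=\psi(w_\ell)$, and write $\Gap=\Gap(\chi)$. Let $\omega$ be
real with $\cos^2\pi\omega>\chi$, and let $n$ be the nearest integer. By
Lemma~\ref{lem:scaling}, Proposition~\ref{prop:sep} applies at degree $\ell-2n$
to $w=w_\ell+\omega g_\ell$. So w.o.p.\ exactly $K_{\ell-2n}$ of the $t_K$ exceed
$\Psi(\omega)+o(1)$. As $\omega$ runs over $|\omega-n|<\pi^{-1}\arccos\sqrt\chi$,
the value $\Psi(\omega)$ runs over $(n-\Gap/2,\,n+\Gap/2)$.

Put $\mathcal I=[\Gap/2,1-\Gap/2]$ and fix a small $\delta'>0$. Taking
$n=-1,0,1$, we see that w.o.p.\ the $t_K$ within $\delta'$ of $\mathcal I$ are
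exactly those with $K_{\ell-2}<K\le K_\ell$. Likewise those within $\delta'$ of
$\mathcal I-1$ are exactly those with $K_\ell<K\le K_{\ell+2}$.

If $\chi=0$, then $\mathcal I$ is a point and the two gap claims follow. If
$\chi>0$, then Theorem~\ref{thm:shape} and \eqref{eq:support} show that w.o.p.\
every subinterval of $\mathcal I$ or $\mathcal I-1$ of length $\delta'$ contains
some $t_K$. The gap at rank $K_\ell$ is then $\Gap+O(\delta')$, and the gaps
inside the multiplet are $O(\delta')$. The third claim holds because
$\lambda_K=\psi(w_\ell)+O(g_\ell)=(1+o(1))a_\ell$.

\paragraph{The case $\chi\ge1$.}
By Proposition~\ref{prop:sce}(i) and interlacing, the eigenvalues of ranks
$K_{\ell-2}<K\le K_\ell+1$ lie in the interval $|z/w_\ell-1|\le2\tau\log^6N$.
This gives the third claim. The interval has length at most $N^{o(1)}g_\ell$.

Cover it by $N^{o(1)}$ windows $[z_0-2g_\ell,z_0+2g_\ell]$ whose centres are
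$(1+o(1))g_\ell$ apart. If $\chi=\infty$, any such centres will do. If
$\chi<\infty$, take $z_0=\psi(w_j)$ with $|j-\ell|\le N^{o(1)}$. These centres
have the required spacing because $\Psi(1)=1$, and they satisfy $\chi_j\to\chi$
and $g_j\sim g_\ell$. In each window the limiting measure has full support, by
Section~\ref{sec:density} and \eqref{eq:support}. So w.o.p.\ every subinterval of
length $\delta g_\ell/2$ contains an eigenvalue, which gives both gap claims.
\qed

\section{Discussion}
\label{sec:discussion}

The shift in Theorem~\ref{thm:shape} shows why a comparison with the unperturbed
levels cannot find the threshold. Without noise, the pattern of multiplets at
$\chi=1$ has moved by $\pi^{-1}\cot(\pi/d)$ spacings. For $d\ge6$ this is more
than half a spacing. The multiplicities survive because neighbouring multiplets
move together.

The gain from noise comes from the shrinkage law of \cite{IBBS}.
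Lemma~\ref{lem:tower} puts that law in the scaling form $I_d(t)/I_d(0)$ with
$t=\sqrt2\,\varepsilon\ell$, which is $(1+t)e^{-t}$ on $S^2$. Higher degrees
shrink faster, so the relative spacing grows from $2d/\ell$ to
$2\gamma_d(t)/\ell$. The broadening scale $\sqrt{h_\ell/N}$ is unchanged. A
widening of the first gap under noise was observed numerically in \cite{IBBS}.

The condition $\varepsilon^2L^d=o(p)$ has the right order. The linear term of
$\arcsin$ gives $a_{01}\ge\varepsilon^2/p$. If $\varepsilon^2L^d/p\to\infty$
while the other assumptions hold, this $p$-fold residual level lies above the
tower levels of degree near $L$. Their ranks are then displaced already in the
continuum operator.

Several things are not proved here. We do not exclude new gaps far beyond the
threshold. For $\varepsilon=0$, a diagonal argument extends
Theorem~\ref{thm:gap} to $L=N^{1/d+c}$, with probability tending to one and with
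some $c=c(d,\delta)>0$. We do not reach the end of the delocalised branch at
$\ell\asymp N^{1/(d-1)}$. Fixed positive $\varepsilon$ and nonuniform sampling
are not covered. Neither is the circle, where the multiplets have size two and
the proof of Lemma~\ref{lem:free} breaks down. All results are asymptotic, and we
give no rate for the gap law.

\section{Summary}
\label{sec:summary}

For uniform samples on $S^{d-1}$ with $d\ge3$, the distance matrix displays the
exact multiplicities of $SO(d)$ up to rank of order $N^{(d-1)/d}$. In the regime
\eqref{eq:regime}, a gap stays open while the relative spacing of the continuum
levels exceeds $\pi\sqrt{h_\ell/N}$ by a fixed factor, and it is closed when the
spacing falls below that value. Its size is given by \eqref{eq:gapfunction}, and
the multiplets merge with the line shape of free unitary Brownian motion. Weak
residual-sphere noise of sufficiently high dimension moves the transition to
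higher degree.

\appendix
\numberwithin{equation}{section}

\section{Detailed derivations for the multiplet tower}
\label{app:tower}

We use $|\Zo_r|\le1$ and the classical bound \cite[Sec.~7.33]{Szego}
\begin{equation}
|\Zo^{(d)}_r(\cos\theta)|\le C\,(r\sin\theta)^{-(d-2)/2},\qquad r\ge1 .
\label{eq:szego}
\end{equation}
We also use the noiseless coefficients \cite{BBS2}
\begin{equation}
a^0_\ell=\frac1{2\pi}\Bigl[\frac{\Gamma(d/2)\,\Gamma(\ell/2)}{\Gamma((\ell+d)/2)}\Bigr]^2,
\qquad\frac{a^0_{\ell+2}}{a^0_\ell}=\Bigl(\frac\ell{\ell+d}\Bigr)^2 .
\label{eq:a0}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:tower}}

Put $\rho=1-\varepsilon^2$. Inside expectations, $u$ and $v$ are the inner
products of independent uniform points on the two spheres. For
$\alpha,\beta\in[0,\pi]$ we have
$|\cos\alpha-\cos\beta|\ge\pi^{-1}|\alpha-\beta|\sin\beta$. Hence
\begin{equation}
|k(u,v)-\arcsin(\rho u)|\le\frac{\pi\varepsilon^2|v|}{\sqrt{1-\rho^2u^2}} .
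\label{eq:lip}
\end{equation}

(i) Write $a^{(n)}_\ell[f]$ for the degree-$\ell$ Funk--Hecke coefficient of $f$
on $S^{n-1}$. For odd $m\ge\ell$, Rodrigues' formula gives
\begin{equation}
a^{(n)}_\ell[u^m]=\frac{\Gamma(n/2)\,m!}{2^m\,\bigl(\frac{m-\ell}2\bigr)!\;\Gamma\bigl(\frac{m+\ell+n}2\bigr)},
\label{eq:monomial}
\end{equation}
and the coefficient vanishes for $m<\ell$. Let $f$ be an odd power series with
nonnegative summable coefficients. Term by term, \eqref{eq:monomial} yields
\begin{equation}
a^{(n)}_\ell[f]-a^{(n)}_{\ell+2}[f]=\frac{2\ell+n}n\,a^{(n+2)}_\ell[f]\ge0 .
\label{eq:walk}
\end{equation}
The tower is $a_\ell=a^{(d)}_\ell[\kappa]$ with $\kappa(u)=\E_vk(u,v)$. All odd
Taylor coefficients of $\kappa$ are positive, so the tower is strictly decreasing.

The difference $\kappa(u)-\arcsin(\rho u)$ is again an odd power series with
nonnegative coefficients. By \eqref{eq:lip}, its value at $u=1$ is at most
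$\pi\varepsilon/\sqrt p$. This value is the sum of its Funk--Hecke coefficients
with multiplicity, and these decrease by \eqref{eq:walk}. For $n\in\{d,d+2\}$,
its degree-$\ell$ coefficient is therefore at most
$C\varepsilon p^{-1/2}\ell^{1-n}=o(\ell^{-n})$.

It remains to treat $\arcsin(\rho u)=\sum_{m\text{ odd}}c_m\rho^mu^m$, where
$c_m\sim\sqrt{2/\pi}\,m^{-3/2}$. For $m\asymp\ell^2\to\infty$, Stirling's formula
gives
\[
c_m\rho^m\,a^{(n)}_\ell[u^m]\sim\frac{2^{n/2}\Gamma(n/2)}\pi\,
m^{-1-n/2}\,e^{-\ell^2/(2m)-\varepsilon^2m}.
\]
For all $m\ge\ell$, the Gaussian bound on binomial coefficients shows that the
left side is at most $Cm^{-1-n/2}e^{-c\ell^2/m}$. Sum over odd $m$ by dominated
convergence, substituting $x=\ell^2/(2m)$. The result is
\[
a^{(n)}_\ell[\kappa]\sim\frac{2^{n-1}\Gamma(n/2)}{\pi\,\ell^n}\,I_n(\sqrt2\,\varepsilon\ell).
\]
Taking $n=d$ and $n=d+2$ and using \eqref{eq:walk} gives both asymptotic
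formulas. For fixed $\ell$ we have $a_\ell\to a_\ell^0$, since
$\varepsilon\to0$. This proves (i).

(ii) For $s\ge1$ we have $\E\Zo_s(v)=0$ and $\E\Zo_s(v)^2=1/h(s,p)\le1/p$. By
\eqref{eq:lip},
\[
a_{rs}\le\pi\varepsilon^2\;\E(1-u^2)^{-1/2}\;\E|v\,\Zo_s(v)|\le C\varepsilon^2/p=o(L^{-d}).
\]
The first expectation is finite because $d\ge3$.

(iii) The sum in question is $\pi/2-\sum_{j\le3\ell}h_ja_j$. The degree-$j$
coefficient of $\arcsin(\rho u)$ is at most $\min(a_j,a_j^0)$. So the sum is at
most $\arccos\rho+\sum_{j>3\ell}h_ja_j^0\le C(\varepsilon+1/\ell)\le C/\ell$. The
residual sectors alone contribute $\pi/2-\kappa(1)\le\arccos\rho\le C\varepsilon$.

(iv) The number $\gamma_d(t)/2$ is the mean of $x$ under the density proportional
to $x^{d/2-1}e^{-x-t^2/(4x)}$. This family is strictly increasing in $t$ in the
likelihood-ratio order. Next,
$\mathsf K_\nu(t)=\int_0^\infty e^{-t\cosh x}\cosh(\nu x)\,\dd x$. So
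$\mathsf K_{\nu+1}(t)/\mathsf K_\nu(t)$ is the mean of the increasing function
$\cosh x+\tanh(\nu x)\sinh x>1$ under a family that is decreasing in $t$. \qed

\subsection{Proof of Lemma~\ref{lem:trunc}}

For $\theta\in[0,\pi]$,
\[
\sum_{r,s}h_{rs}a_{rs}\bigl(1-\Zo_r(\cos\theta)\bigr)=\arccos(\rho\cos\theta+\varepsilon^2)\le\theta .
\]
Take $\theta=CN^{-3}$ with $C$ large. By \eqref{eq:szego},
$|\Zo_r(\cos\theta)|\le\frac12$ for $r>N^3$. These sectors therefore have total
weight $\sum h_{rs}a_{rs}=O(N^{-3})$, which also bounds the norm of their
contribution to $M/N$.

The other discarded sectors have $s>\log^2N$. Let $N\varsigma\le C\varepsilon$ be
their total weight. They contribute $\varsigma$ to each diagonal entry of $-M/N$.
Laplace's formula states that $\Zo_s^{(p)}(v)=\E(v+i\sqrt{1-v^2}\,v')^s$, where
$v'$ is a coordinate of a uniform point on $S^{p-2}$. Splitting at
$|v'|=\frac12$ gives
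\[
|\Zo_s^{(p)}(v)|\le2^{-s/2}+2e^{-(p-1)/8}\qquad(|v|\le\tfrac12).
\]
Since $p\ge\log^2N$, w.o.p.\ $|y_i\cdot y_j|\le\frac12$ for all $i\ne j$. The
off-diagonal contributions are then smaller than any power of $N$. This proves
the first claim.

In $z_\ell-\psi(w_\ell)$, the sectors with $r>N^3$ contribute $O(N^{-4})$ and the
Perron mode contributes $O(w_\ell/N)$. The remaining sectors contribute
$(1+o(1))\varsigma$, by Lemma~\ref{lem:tower}(ii). The second claim follows,
because $\varsigma\le C/(N\ell)\le C\chi_\ell g_\ell$. \qed

\subsection{The noiseless shift}
\label{app:shift}

Let $\varepsilon=0$, so that
$z_\ell/w_\ell-1=N^{-1}\sum_{j\text{ odd}}h_j/(w_\ell/a_j-1)$. Pair the degrees
$j=\ell+1\pm n$ with $n\le\delta\ell$ odd. By \eqref{eq:a0},
\[
w_\ell/a_j-1=\pm\frac{dn}\ell\bigl(1+O(n/\ell)\bigr),\qquad h_j=h_\ell\bigl(1+O(n/\ell)\bigr).
\]
Each pair contributes $O(h_\ell)$ to the sum, for a total of
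$O(\delta\ell h_\ell)$. The remaining terms form a Riemann sum. Letting
$\delta\to0$ after $N\to\infty$ gives
\[
\frac{z_\ell}{w_\ell}-1\sim\frac{\ell h_\ell}{2N}\;
\mathrm{p.v.}\!\int_0^\infty\frac{x^{d-2}}{x^d-1}\,\dd x
=\frac{\ell h_\ell}{2N}\cdot\frac\pi d\cot\frac\pi d .
\]
Multiplying by $w_\ell/g_\ell\sim\ell/(2d)$ gives the limit
$\frac\chi\pi\cot\frac\pi d$. \qed

\section{Comparison with the free model}
\label{app:free}

We prove Lemma~\ref{lem:free} from the following theorem of Brailovskaya and van
Handel \cite[Sec.~2.3.2]{BvH}, which incorporates \cite{BBvH}.

\medskip\noindent\textbf{Sharp matrix concentration.}
\emph{Let $Z=Z_0+\sum_iZ_i$ be a self-adjoint $P\times P$ matrix, with $Z_0$
deterministic and with the $Z_i$ independent, centred, self-adjoint and of norm
at most $\mathsf r$. Let $\sigma^2=\|\sum_i\E Z_i^2\|$, and let $\mathsf v^2$ be
the norm of the covariance matrix of the entries of $Z$. Let $Z_{\rm free}$ be
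the matrix of semicircular variables with the same mean and covariance as $Z$.
For $x\ge0$, with probability at least $1-2Pe^{-x}$, every point of $\spec(Z)$
lies within}
\[
C\bigl(\mathsf v^{1/2}\sigma^{1/2}(\log P)^{3/4}+\mathsf v\,x^{1/2}
+\mathsf r^{1/3}\sigma^{2/3}x^{2/3}+\mathsf r\,x\bigr)
\]
\emph{of $\spec(Z_{\rm free})$. Here $C$ is universal.}

\subsection{Long-wavelength fluctuations}

Put $m=N^{1/(12d)}$. Call a harmonic $Y_\alpha$ \emph{low} if it depends only on
$x$ and has degree at most $m$, and \emph{high} otherwise. There are
$P_0\le CN^{1/12}$ low harmonics, and $\sum_{\rm low}Y_\alpha^2=P_0$. With
$\hat\mu_\alpha=N^{-1}\sum_iY_\alpha(\xi_i)$, we have
\[
X=\sum_{Y_\alpha\text{ nonconstant}}\hat\mu_\alpha F_\alpha=X_{\rm low}+X_{\rm high}.
\]
Since $F\ge0$ and $\int F\,\dd\xi=B^2$, every real function $\varrho$ satisfies
\begin{equation}
\Bigl\|\int F\varrho\,\dd\xi\Bigr\|\le\|B^2\|\,\|\varrho\|_\infty\le C\ell\,\|\varrho\|_\infty .
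\label{eq:mult}
\end{equation}

The nonconstant low $\hat\mu_\alpha$ form an average of independent centred
vectors of length at most $\sqrt{P_0}$. By the bounded differences inequality,
this average has length $\prec\sqrt{P_0/N}$. The function
$\varrho=\sum\hat\mu_\alpha Y_\alpha$ over these harmonics thus has
$\|\varrho\|_\infty\prec P_0N^{-1/2}$. Since $d\ge3$, we have
$\ell\prec N^{1/3}$, and \eqref{eq:mult} gives
\begin{equation}
\|X_{\rm low}\|\prec\ell P_0N^{-1/2}\prec N^{-1/12}.
\label{eq:Xlow}
\end{equation}
Next let $F_{\rm low}(\xi)=\sum_{\rm low}F_\alpha Y_\alpha(\xi)$, with the
constant term included. Applying \eqref{eq:mult} to the reproducing kernel of the
low harmonics gives $\|F_{\rm low}(\xi)\|\le C\ell P_0$. Therefore
\begin{equation}
\frac1N\Bigl\|\sum_{\rm low}F_\alpha^2\Bigr\|\le\frac1N\sup_\xi\|F_{\rm low}(\xi)\|^2\prec N^{-1/6}.
\label{eq:Flow}
\end{equation}
So the low part of $\mathcal C+\mathcal C^*$ also has norm $\prec N^{-1/12}$.

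\subsection{Short-wavelength fluctuations}

The matrix $X_{\rm high}=N^{-1}\sum_i(F-F_{\rm low})(\xi_i)$ is a sum of
independent centred terms. Its free model is the high part of
$\mathcal C+\mathcal C^*$. By \eqref{eq:tau},
\[
\mathsf r\le\tau+C\ell P_0/N\prec N^{-1/d},\qquad
\sigma^2\le\frac1N\Bigl\|\int F^2\,\dd\xi\Bigr\|=\tau\|B^2\|\prec1 .
\]
The parameter $\mathsf v^2$ is the norm of the Gram matrix
$N^{-1}\tr(F_\alpha F_{\alpha'})$ over high $\alpha,\alpha'$. Put
$\beta(\xi,\xi')=U(\xi)\cdot U(\xi')$. Since $\tr F(\xi)F(\xi')=\beta^2$, the
number $N\mathsf v^2$ is the norm of the integral operator with kernel $\beta^2$
on the high harmonics.

Split $\beta=\beta_1+\beta_2$ into its main and far parts. By \eqref{eq:weights},
$\int\beta_1^2\,\dd\xi'\le C\ell^d$ and $\int\beta_2^2\,\dd\xi'\le C\ell^{d-1}$.
By Cauchy--Schwarz and the Schur test, the kernel $2\beta_1\beta_2+\beta_2^2$ has
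operator norm at most $C\ell^{d-1/2}$.

The kernel $\beta_1^2$ depends only on $x\cdot x'=\cos\theta$, so it annihilates
the harmonics with $s\ge1$. By \eqref{eq:szego} and \eqref{eq:weights},
\[
|\beta_1|\le\sum_{j\le3\ell}b_jh_j|\Zo_j(\cos\theta)|
\le C\ell^{d/2}\log(2\ell)\,(\sin\theta)^{-(d-2)/2}.
\]
In $\beta_1^2$, this singularity is cancelled exactly by the volume element
$\sin^{d-2}\theta\,\dd\theta$. For $d\ge3$ we also have
$|\Zo_r(\cos\theta)|\le C(r\sin\theta)^{-1/2}$. The eigenvalue of $\beta_1^2$ at
degree $r>m$ is therefore at most
\[
C\ell^d\log^2(2\ell)\int_0^\pi|\Zo_r(\cos\theta)|\,\dd\theta\le C\ell^d\log^2(2\ell)\,m^{-1/2}.
\]
Dividing by $N$, we obtain $\mathsf v^2\prec N^{-1/(24d)}$.

Apply sharp matrix concentration to $H-tX_{\rm high}$, with $x$ a small positive
power of $N$. Since $\log P\le C\log^3N$, the error is at most $N^{-c}$ w.o.p.
Restoring the low parts by \eqref{eq:Xlow} and \eqref{eq:Flow} proves part (ii).

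For part (i), let $|f|=1$. Then $|f^\top U|^2=f^*Ff$, and Parseval's identity
gives
\[
\frac1N\int|f^\top U|^4\,\dd\xi=\frac1N\sum_\alpha(f^*F_\alpha f)^2
\le\mathsf v^2+\frac1N\Bigl\|\sum_{\rm low}F_\alpha^2\Bigr\|\le N^{-c}.
\]
This completes the proof of Lemma~\ref{lem:free}. \qed

\section{Derivation of the self-consistent equation}
\label{app:sce}

We prove Proposition~\ref{prop:sce}. Recall that here $A>0$ and
$\ell=N^{1/d+o(1)}$. Also $\tau\ge h_\ell b_\ell/N\ge c/\ell$, because
$\chi_\ell$ is bounded below.

\subsection{Rough location of the eigenvalues}

For $\vartheta\ge\tau\log^6N$ put
$B_\vartheta^2=(|w_\ell A^{-1}-I|+\vartheta)^{-1}$. Then $B_\vartheta\le B$ and
$\|B_\vartheta^2\|\le1/\vartheta$. The centred sum
$X_\vartheta=B_\vartheta(S-I)B_\vartheta$ has parameters $\mathsf r\le\tau$ and
$\sigma^2\le\tau/\vartheta\le\log^{-6}N$. The matrix Bernstein inequality
\cite{Tropp} bounds $\mathbb P(\|X_\vartheta\|\ge x)$ by
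$2P\exp(-x^2/(2\sigma^2+2\mathsf rx/3))$. Hence
\begin{equation}
\|X_\vartheta\|\le\tfrac16\qquad\text{w.o.p.}
\label{eq:bernstein}
\end{equation}

Take $\vartheta=\tau\log^6N$, so that $\vartheta\to0$ and
$\vartheta\ell\to\infty$. By \eqref{eq:bernstein}, $\pm(S-I)$ is bounded above by
the diagonal matrix with entries $\frac12(|x-1|+\vartheta)$, where $x=w_\ell/a$.

For $z=(1+2\vartheta)w_\ell$, the matrix $zA^{-1}-S$ is thus bounded below by the
diagonal matrix with entries
\[
x-1+2\vartheta x-\tfrac12|x-1|-\tfrac12\vartheta .
\]
These are positive for $x\ge1-\vartheta/2$. By \eqref{eq:inertia}, at most
$K_{\ell-4}$ eigenvalues exceed $z$.

For $z=(1-2\vartheta)w_\ell$, the matrix $zA^{-1}-S$ is bounded above by the
diagonal matrix with entries
\[
x-1-2\vartheta x+\tfrac12|x-1|+\tfrac12\vartheta .
\]
These are negative for $x\le1+\vartheta/2$. So at least $K_{\ell+4}$ eigenvalues
exceed $z$. This proves part (i).

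\subsection{An a priori bound on the Green function}

Let $z$ be as in part (ii), and put
\[
G=(zA^{-1}-S)^{-1},\qquad\hat G=B^{-1}GB^{-1}.
\]
A superscript $(i)$ or $(ij)$ means that those points are omitted from the sum
$S$. We claim that
\begin{equation}
\|\hat G\|+\|\hat G^{(i)}\|+\|\hat G^{(ij)}\|\prec1 .
\label{eq:apriori}
\end{equation}

Take $\vartheta=(\tau+|z/w_\ell-1|)\log^6N$, so that $\vartheta\ell\prec1$. Write
$H=B_\vartheta G^{-1}B_\vartheta=E-X_\vartheta$, where $E$ is diagonal with
entries $(z-a)/(|w_\ell-a|+\vartheta a)$. Split a vector as $f=f_1+f_2$, with
$f_1$ supported on the levels $|w_\ell-a|\le\vartheta a$ and $f_2$ on the others.

On the levels carrying $f_1$ we have $\im E\ge c\eta/(\vartheta\ell)$, and
$\im E>0$ on all levels. Taking the imaginary part of $f^*Hf$ gives
\[
|f_1|^2\le C\eta^{-1}\vartheta\ell\,|f|\,|Hf|.
\]
On the other levels $|w_\ell-a|\ge\vartheta w_\ell/2$, which is much larger than
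$|z-w_\ell|$. So $|E|\ge\frac13$ there, and \eqref{eq:bernstein} gives
$|f_2|\le3|Hf|+\frac12|f|$. Thus $|f|\le2|f_1|+6|Hf|$. The two bounds together
give $\|H^{-1}\|\prec1$.

Since $B_\vartheta\le B$, it follows that $\|\hat G\|\prec1$. Omitting a point
changes $\hat G^{-1}$ by a matrix of norm $\tau\prec N^{-1/d}$, so
\eqref{eq:apriori} follows from the Neumann series.

The three norms in \eqref{eq:apriori} are also at most $N^2$ deterministically.
Indeed, the inverse matrices have imaginary part
$(\im z)\,|w_\ell-A|^{-1}\ge\im z/2$. Exceptional events are therefore negligible
in the expectations below.

\subsection{Concentration of the self-energy}

Put $U_i=U(\xi_i)$ and
$q_i=N^{-1}\phi_i^\top G^{(i)}\phi_i=N^{-1}U_i^\top\hat G^{(i)}U_i$. Then
$q_i\prec\tau$. The Sherman--Morrison formula gives
\begin{equation}
G-G^{(i)}=\frac{G^{(i)}\phi_i\phi_i^\top G^{(i)}}{N(1-q_i)},\qquad
G\phi_i=\frac{G^{(i)}\phi_i}{1-q_i},\qquad
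\frac1{1-q_i}=1+\frac1N\phi_i^\top G\phi_i .
\label{eq:sm}
\end{equation}
The last identity shows that $1/(1-q_i)$ is also polynomially bounded.

The variable $q_1$ is unchanged when one element of $O(d)\times O(p)$ is applied
to all the points. This group is transitive on $\Omega$, so
$\bar q=\E[q_1\mid\xi_1]$ is a constant. Apply the Efron--Stein inequality
conditionally on $\xi_1$. By \eqref{eq:sm}, omitting a point $j\ne1$ changes
$q_1$ by
\[
\frac{(U_1^\top\hat G^{(1j)}U_j)^2}{N^2\,(1-N^{-1}U_j^\top\hat G^{(1j)}U_j)} .
\]
The vector $\hat G^{(1j)}U_1$ is independent of $\xi_j$, and its squared length
is $\prec N\tau$. Lemma~\ref{lem:free}(i) therefore gives
$\Var q_1\prec N\cdot N^{-4}\cdot N^{1-c}(N\tau)^2=N^{-c}\tau^2$. Since
$\tau\prec1/\ell$, after decreasing $c$ we have
\begin{equation}
\E\Bigl|\frac1{1-q_1}-\frac1{1-\bar q}\Bigr|\le\frac{N^{-c}}\ell .
\label{eq:var}
\end{equation}

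\subsection{Closing the equation}

Define $w=z(1-\bar q)$. Then $|w-z|\prec\tau w_\ell\prec g_\ell$. We have
$G^{(1)}=A^{1/2}(z-A^{1/2}S^{(1)}A^{1/2})^{-1}A^{1/2}$, and
$\im(z/(z-\lambda))\le0$ for $\lambda\ge0$. Hence $\im(zq_1)\le0$, and so
$\im w\ge\im z$. Put
\[
\bar G=\Bigl(zA^{-1}-\frac1{1-\bar q}\Bigr)^{-1}=(1-\bar q)R(w),\qquad\|\bar G\|\le C_\eta\ell .
\]
Let $e_1=N^{-1}\phi_1^\top\bar GG^{(1)}\phi_1=N^{-1}U_1^\top\bar G\hat G^{(1)}U_1$.
Then $e_1\prec\tau\ell\prec1$. By independence,
\[
\E e_1=N^{-1}\E\tr\bar GG^{(1)},\qquad\bar q=N^{-1}\E\tr G^{(1)} .
\]
By \eqref{eq:sm} and \eqref{eq:apriori}, the trace norm of $G-G^{(1)}$ is
$\prec\tau\ell\prec1$. Replacing $G^{(1)}$ by $G$ in these two formulas therefore
causes an error $\prec\ell/N$.

Now apply $N^{-1}\E\tr$ to the identity
$G-\bar G=G\bigl(S-\frac1{1-\bar q}\bigr)\bar G$, and use \eqref{eq:sm}. This
gives
\[
\bar q-(1-\bar q)\Sigma(w)
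=\E\Bigl[e_1\Bigl(\frac1{1-q_1}-\frac1{1-\bar q}\Bigr)\Bigr]+O(N^{o(1)}\ell/N).
\]
By \eqref{eq:var} and $\ell^2/N\prec N^{-1/3}$, the right side is
$O(N^{-c}/\ell)$. Hence
\begin{equation}
\frac zw-1=\frac{\bar q}{1-\bar q}=\Sigma(w)+O(N^{-c}/\ell),
\label{eq:closed}
\end{equation}
which is \eqref{eq:sce}.

Finally, consider
\[
\Theta:=\sum_K\frac{\lambda_K}{z-\lambda_K}=\tr GS=\sum_i\frac{q_i}{1-q_i}=z\tr A^{-1}G-P .
\]
By \eqref{eq:var} and \eqref{eq:closed},
$N^{-1}\E\Theta=\Sigma(w)+O(N^{-c}/\ell)$. Omitting the point $i$ changes the
last expression for $\Theta$ by
\[
\frac{U_i^\top\hat G^{(i)}\,(zB^2A^{-1})\,\hat G^{(i)}U_i}{N(1-q_i)}\prec\tau\ell\prec1,
\]
because $\|zB^2A^{-1}\|\le2|z|/g_\ell\le C\ell$. The martingale differences of
$\Theta$ thus have all moments bounded by $N^{o(1)}$. Burkholder's inequality
gives $\Theta-\E\Theta\prec\sqrt N$. Since $N^{-1/2}\prec N^{-1/6}/\ell$, this
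proves \eqref{eq:stieltjes}. \qed

\begin{thebibliography}{99}

\bibitem{Ando} T.~Ando, Theory of quantum transport in a two-dimensional electron
system under magnetic fields IV, \emph{J. Phys. Soc. Japan} 37 (1974), 1233--1237.

\bibitem{BS} Z.~D. Bai and J.~W. Silverstein, Exact separation of eigenvalues of
large dimensional sample covariance matrices, \emph{Ann. Probab.} 27 (1999),
1536--1555.

\bibitem{BBvH} A.~S. Bandeira, M.~T. Boedihardjo and R.~van Handel, Matrix
concentration inequalities and free probability, \emph{Invent. Math.} 234 (2023),
419--487.

\bibitem{Biane} P.~Biane, Segal--Bargmann transform, functional calculus on matrix
spaces and the theory of semi-circular and circular systems, \emph{J. Funct. Anal.}
144 (1997), 232--286.

\bibitem{BDH} A.~Black, R.~Drogin and F.~Hern\'andez, Self-consistent equations and
quantum diffusion for the Anderson model, preprint (2025).

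\bibitem{BBS1} E.~Bogomolny, O.~Bohigas and C.~Schmit, Spectral properties of
distance matrices, \emph{J. Phys. A} 36 (2003), 3595--3616.

\bibitem{BBS2} E.~Bogomolny, O.~Bohigas and C.~Schmit, Distance matrices and
isometric embeddings, arXiv:0710.2063 (2007).

\bibitem{BvH} T.~Brailovskaya and R.~van Handel, Universality and sharp matrix
concentration inequalities, \emph{Geom. Funct. Anal.} 34 (2024); arXiv:2201.05142.

\bibitem{DO} B.~Durhuus and P.~Olesen, The spectral density for two-dimensional
continuum QCD, \emph{Nucl. Phys. B} 184 (1981), 461--475.

\bibitem{IBBS} I.~Halperin, I-BBS: Coordinate-free inference of latent
sub-manifolds using random distance matrix theory, arXiv:2606.29675 (2026).

\bibitem{JW} M.~Jirak and M.~Wahl, Relative perturbation bounds with applications
to empirical covariance operators, \emph{Adv. Math.} 412 (2023), 108808.

\bibitem{KG} V.~Koltchinskii and E.~Gin\'e, Random matrix approximation of spectra
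of integral operators, \emph{Bernoulli} 6 (2000), 113--167.

\bibitem{Lehner} F.~Lehner, Computing norms of free operators with matrix
coefficients, \emph{Amer. J. Math.} 121 (1999), 453--486.

\bibitem{MS} T.~Misiakiewicz and B.~Saeed, A non-asymptotic theory of kernel ridge
regression: deterministic equivalents, test error, and GCV estimator, preprint
(2024).

\bibitem{SC} J.~W. Silverstein and S.-I. Choi, Analysis of the limiting spectral
distribution of large dimensional random matrices, \emph{J. Multivariate Anal.} 54
(1995), 295--309.

\bibitem{SW} B.~Stankewitz and M.~Wahl, Higher-order spectral perturbation
expansions II: Kernel matrices and manifold learning, arXiv:2606.16373 (2026).

\bibitem{Szego} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., Amer. Math.
Soc., 1975.

\bibitem{Tropp} J.~A. Tropp, User-friendly tail bounds for sums of random matrices,
\emph{Found. Comput. Math.} 12 (2012), 389--434.

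\bibitem{Wahl} M.~Wahl, On the perturbation series for eigenvalues and
eigenprojections, arXiv:1910.08460 (2019).

\end{thebibliography}

\end{document}
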